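# The learning performance of greedy algorithms in $L^p$: optimal rates and their computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression over the convex hull of a bounded dictionary of polynomial size, with the error measured in $L^p$. For $p\ge2$, the weak rescaled pure greedy learning algorithm (WRPGLA) attains the rate $n^{-1/(2p)}$ up to logarithms. We prove that the minimax exponent is $1/\max\{4,p\}$, which is strictly better for every $p>2$. We then construct a correction of the WRPGLA that runs in time $n^{O(n^\kappa)}$ and attains the exponent

$$\min\Big\{\frac{1+(p-2)\kappa}{2p},\ \frac14,\ \frac1p\Big\}.$$

No learner with the same running time has a better exponent, under the planted clique conjecture for $\kappa=0$ and under the conjectured subexponential hardness of planted submatrix recovery for $\kappa>0$. In particular, the WRPGLA then has the best exponent among all polynomial-time learners. For algorithms that see the labels only through correlations, this barrier is proved unconditionally. We also determine the corresponding tradeoff when the training and test distributions differ.

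**Keywords:** Least squares regression; Rescaled pure greedy algorithm; $L^p$ risk; Minimax rate; Computational lower bound; Covariate shift

## 1 Introduction

Greedy algorithms are used in supervised learning because they promise the accuracy of an exhaustive search over sparse models at a small fraction of its cost [1–4]. This paper asks how far that promise can be kept.

In a Hilbert space, the orthogonal greedy algorithm (OGA) and the relaxed greedy algorithm (RGA) approximate every element of the convex hull of a dictionary at the rate $\mathcal O(k^{-1/2})$ in $k$ steps, see [5]. Petrova [6] obtained this rate for the cheaper weak rescaled pure greedy algorithm (WRPGA). She also obtained it in Banach spaces whose modulus of smoothness has power type two, which include $L^p$ for $2\le p<\infty$.

Barron et al. [2] showed that the OGA and the RGA learn a function in the convex hull with $L^2$ error $\mathcal O((\log n/n)^{1/4})$ from $n$ samples. Guo, Liu, and Ye [1] proved the same for the WRPGA. This rate is minimax optimal [7, 8], so greed costs nothing in $L^2$. Two directions are left open in [1]: learning in Banach spaces, and sampling that is not independent and identically distributed. Since the approximation rate is the same in all $L^p$ with $p\ge2$, one might expect the learning rate to be the same too.

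We show that it is not, and we determine the learning exponent for each time budget. With $n^{-\gamma}$ denoting the $L^p$ error, the optimal values of $\gamma$ are as follows.

| Running time | $1\le p\le2$ | $2<p\le4$ | $4<p<\infty$ |
|---|---|---|---|
| polynomial | $\frac14$ | $\frac1{2p}$ | $\frac1{2p}$ |
| $n^{O(n^\kappa)}$, $0<\kappa\le\frac12$ | $\frac14$ | $\frac{1+(p-2)\kappa}{2p}$ | $\min\{\frac{1+(p-2)\kappa}{2p},\frac1p\}$ |
| unrestricted | $\frac14$ | $\frac14$ | $\frac1p$ |

All upper bounds on the error, and the whole last row, are unconditional. The remaining lower bounds follow by reduction from the two conjectures in Sect. 2.3, and they apply to arbitrary learners. The first row is attained by the estimator of [1]. Thus a convex class that is easy to learn optimally in $L^2$ requires time exponential in a power of $n$ as soon as $p>2$.

To our knowledge, neither these minimax rates for $p>2$ nor this tradeoff were known. Raskutti et al. [9] treated $L^2$ prediction error and $\ell_p$ errors of the coefficients. Goldenshluger [10] studied selection from a family of estimators under $L^p$ loss. Zhang et al. [11] found a computational gap in regression for a nonconvex sparse class and estimators with sparse output. Reductions from planted clique to statistical problems were developed in [12, 13], and Ma and Wu [13] showed for matrix estimation that hardness can depend on the loss.

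Several known ideas enter our proofs. The estimator uses a penalized form of the disagreement-based regression of Amortila et al. [14], a Lepski-type intersection of intervals [15], and Maurey's sampling argument in the pointwise form of [16]. The reduction uses planted coordinates as responses [17], Gaussian cloning and rejection kernels [13, 18], and the enumeration of small seeds [19]. Its new ingredient is a transformation, (19) below, that turns a planted submatrix into a correctly specified linear model whose regression function is concentrated on the planted rows.

Section 2 fixes the setting and the hardness hypotheses. Section 3 defines the corrected algorithm and states the main theorems, which are proved in Sect. 4. In Sect. 5 we derive the optimal exponents in $L^p$ and under a change of distribution.

## 2 Preliminaries

Sections 2.1 and 2.2 describe the learning problem and the greedy estimator. Section 2.3 describes the planted problems.

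### 2.1 Least squares regression

Let $\rho$ be a probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. We observe an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$, with $n\ge6$. The norm of $L^p(\rho_X)$ is denoted by $\|\cdot\|_p$. For a probability measure $Q$ on $X$, the notation $Q\le W\rho_X$ means $dQ/d\rho_X\le W$.

Fix $a\ge1$. A dictionary is a family $\mathcal D=\{g_1,\dots,g_N\}$ of measurable functions on $X$ with $|g_j|\le1$ and $N\le n^a$. Put

$$\mathcal A_1(\mathcal D,M):=\Big\{\sum_jc_jg_j:\ \sum_j|c_j|\le M\Big\}.$$

Let $\mathcal P_n$ be the set of all problems $(X,\mathcal D,\rho)$ with $f_\rho\in\mathcal A_1(\mathcal D,1)$.

A *learner* is a randomized algorithm that receives the labels and the values of the atoms at the sample points. It returns a rule computing $\hat f(x)$ from $(g_j(x))_{j\le N}$. The function $\hat f$ need not lie in the span of $\mathcal D$.

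Let $\mathcal L_\kappa$ be the class of learners whose training and evaluation take time $n^{O(n^\kappa)}$. Thus $\mathcal L_0$ is the class of polynomial-time learners. As is usual for Gaussian problems, an elementary operation on real numbers, or the drawing of a uniform or normal variable, counts as one step. Discretization is discussed in [13].

The positive constants $c$ and $C$ depend only on $a$, on the fixed exponents in the statement at hand, and on the parameters $t_0,c_0$ below.

### 2.2 Weak rescaled pure greedy algorithm

Let $\langle\cdot,\cdot\rangle_{\mathbf z}$ be the empirical inner product, and normalize the atoms with respect to it. Fix $t_0\in(0,1]$ and put $Tu:=\max\{-1,\min\{1,u\}\}$.

**WRPGLA:**

*Step 0:* Put $f_0:=0$.

*Step $k$ ($k\ge1$):* Choose a normalized atom $\varphi_k$ for which $|\langle y-f_{k-1},\varphi_k\rangle_{\mathbf z}|$ is at least $t_0$ times its largest possible value. Let $f_k$ be the empirical orthogonal projection of $y$ onto the line spanned by $f_{k-1}+\langle y-f_{k-1},\varphi_k\rangle_{\mathbf z}\varphi_k$.

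*Output:* $f_{\mathbf z}:=Tf_{k^*}$, where $k^*$ minimizes $\|y-Tf_k\|_{\mathbf z}^2+c_0k\log n/n$.

This learner belongs to $\mathcal L_0$. If $c_0$ is large enough in terms of $a$, then [1, Theorem 2, (19)] gives, for all $k\ge1$ and $h\in\mathcal A_1(\mathcal D,M)$,

$$E\|f_{\mathbf z}-f_\rho\|_2^2\le\frac{8M^2}{kt_0^2}+2\|f_\rho-h\|_2^2+C\frac{k\log n}{n}.$$

A bound of the same form for the OGA and the RGA is in [2]. We optimize over $k$ and use $|f_{\mathbf z}-f_\rho|\le2$. On $\mathcal P_n$ this gives

$$E\|f_{\mathbf z}-f_\rho\|_p^p\le C\sqrt{\log n/n},\qquad 2\le p<\infty.\tag{1}$$

### 2.3 Planted cliques and submatrices

Let $S$ be a uniformly random subset of $\{1,\dots,v\}$ of known size $s$. In the *planted clique problem* we observe a graph in which all pairs inside $S$ are edges, and every other pair is an edge independently with probability $1/2$. In the *planted submatrix problem* we observe a symmetric matrix $Y$ whose entries above the diagonal are independent, with

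$$Y_{ij}\sim\mathcal N\big(\lambda1_S(i)1_S(j),1\big).$$

An algorithm *solves* either problem if it returns $S$ with probability tending to one as $v\to\infty$.

**Hypothesis PC** *If $0<\sigma<1/2$ and $s=\lfloor v^\sigma\rfloor$, then no polynomial-time algorithm solves the planted clique problem.*

**Hypothesis PS** *Let $1/2<\sigma<1/2+\tau<1$, $s=\lfloor v^\sigma\rfloor$, and $\lambda=v^{-\tau}$. If $b<2\tau$, then no algorithm with running time $\exp(v^b)$ solves the planted submatrix problem.*

*Remark 1* Hypothesis PC is a weak form of the planted clique conjecture; see [20] for its current status. Hypothesis PS says that, below the threshold $s\lambda\asymp\sqrt v$, the best known running time $\exp(\lambda^{-2}v^{o(1)})$ is essentially optimal. Sohn and Wein [21] proved the corresponding lower bound for polynomials of degree at most $c\lambda^{-2}$, in the version where indices enter $S$ independently. Further evidence is given in [22].

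## 3 Corrected greedy learning

Least squares cannot distinguish a small error on a large set from a large error on a small set. We therefore correct the WRPGLA separately at each error level. The integer $m\ge1$ controls the cost of the correction. Put $\varepsilon_j:=2^{-j}$, $J:=\lceil\log_2n\rceil$, and $n':=\lceil n/2\rceil$.

**WRPGLA$(m)$:**

*Step 1:* Compute $f_{\mathbf z}$ by the WRPGLA from the last $n-n'$ observations.

*Step 2:* Let $\mathcal H_0:=\{f_{\mathbf z}\}$. For $1\le k\le m$, let $\mathcal H_k$ be the list of functions

$$T\Big(\frac Mk\sum_{l=1}^k\varphi_l\Big),\qquad M\in\{1,\dots,n\},\quad\varphi_l\in\{\pm g_1,\dots,\pm g_N\}.$$

Let $\mathcal H$ be the concatenation of these lists. Put $\Delta(h):=1+k\log(4nN)$ for $h\in\mathcal H_k$.

*Step 3:* For $1\le j\le J$, choose $h_j\in\mathcal H$ minimizing $\max_{h'\in\mathcal H}\Gamma_j(h,h')$ over $h$, where

$$\Gamma_j(h,h'):=\frac1{n'}\sum_{i=1}^{n'}1_{\{|h(x_i)-h'(x_i)|>4\varepsilon_j\}}\big[(h(x_i)-y_i)^2-(h'(x_i)-y_i)^2\big]+40\,\frac{\Delta(h)-\Delta(h')}{n'}.\tag{2}$$

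*Step 4:* For $x\in X$, put $B_0(x):=[-1,1]$ and $B_j(x):=[h_j(x)-5\varepsilon_j,h_j(x)+5\varepsilon_j]$. Define $f_{\mathbf z}^{(m)}(x)$ as the midpoint of the last nonempty set among $B_0(x)\cap\dots\cap B_j(x)$, $0\le j\le J$.

*Remark 2* The running time is $n^{O(m)}$. The estimator does not depend on $p$ or on any norm of $f_\rho$.

Our first result is an $L^p$ counterpart of the oracle inequality of [1]. Define $\psi_p(t):=t^{p/4}$ for $p<4$, $\psi_4(t):=t\log^2n$, and $\psi_p(t):=t\log n$ for $p>4$.

**Theorem 1** *Let $2<p<\infty$. For every $\rho$, every $M\in\{1,\dots,n\}$, and every $h\in\mathcal A_1(\mathcal D,M)$,*

$$E\|f_{\mathbf z}^{(m)}-f_\rho\|_p^p\le C\bigg[\|f_\rho-h\|_p^p+\psi_p\Big(\frac{M^2\log n}n\Big)+\Big(\frac{M^2\log n}m\Big)^{\frac p2-1}\Big(E\|f_{\mathbf z}-f_\rho\|_2^2+\frac1n\Big)\bigg].\tag{3}$$

*The last term can be omitted if $m\ge18M\sqrt{n\log n}$.*

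The next theorem shows that, on $\mathcal P_n$, the second term of (3) is statistically necessary up to logarithms.

**Theorem 2** *Let $1\le p<\infty$ and $W\ge1$. For all large $n$, every estimator $\hat f$ satisfies*

$$\sup_{\mathcal P_n}E\|\hat f-f_\rho\|_p\ge c\Big(\frac{\log n}n\Big)^{1/\max\{4,p\}},\tag{4}$$

$$\sup_{\mathcal P_n}\ \sup_{Q\le W\rho_X}E\|\hat f-f_\rho\|_{L^2(Q)}^2\ge c\min\Big\{1,\sqrt{\frac{W\log n}n}\Big\}.\tag{5}$$

Our main theorem shows that the third term of (3) is computationally necessary.

**Theorem 3** *Let $0\le\kappa<1/2$, $1\le p<\infty$, $\omega\ge0$, and $\eta>0$. Assume Hypothesis PC if $\kappa=0$, and Hypothesis PS if $\kappa>0$. Then no learner in $\mathcal L_\kappa$ satisfies, for all large $n$,*

$$\sup_{\mathcal P_n}E\|\hat f-f_\rho\|_p\le n^{-\frac{1+(p-2)\kappa}{2p}-\eta}.\tag{6}$$

*Likewise, none satisfies, for all large $n$,*

$$\sup_{\mathcal P_n}\ \sup_{Q\le n^\omega\rho_X}E\|\hat f-f_\rho\|_{L^2(Q)}^2\le n^{-\max\{\kappa,\frac12-\omega\}-\eta}.\tag{7}$$

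*This remains true if $\#X=N\le n$, $\rho_X$ is uniform, $y\in\{-1,1\}$, and the learner is given the values of all atoms on all of $X$.*

Greedy learning algorithms use the labels only through correlations. In the corresponding statistical query model [23], no hypothesis is needed. A *correlation algorithm* is a deterministic procedure that knows $\rho_X$ and $\mathcal D$ and adaptively submits arbitrary functions $\phi$. For each it receives a number within $n^{-1/2}\|\phi\|_2$ of $\int y\phi(x)\,d\rho$. This tolerance is the order of the sampling error.

**Theorem 4** *Let $d=\lfloor\log_2n\rfloor$, let $\rho_X$ be uniform on $\mathbb F_2^d$, and let $\mathcal D$ be the Walsh system. For $1\le p<\infty$ and $0<\eta<1$ there is $c>0$ with the following property for all large $n$. For every correlation algorithm making at most $n^{c\log n}$ queries, there are $f_\rho\in\mathcal A_1(\mathcal D,1)$ and admissible answers for which*

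$$\|\hat f-f_\rho\|_p\ge n^{-\frac1{2p}-\eta}.\tag{8}$$

## 4 Proofs of the main results

Theorem 1 rests on two lemmas. Define

$$\Omega_j:=\{x:|h_j(x)-f_\rho(x)|>5\varepsilon_j\},\qquad L_\varepsilon(u):=\int u^2\,1_{\{|u|>\varepsilon\}}\,d\rho_X.$$

The first lemma adapts the argument of [14], where a uniformly accurate candidate is assumed to exist.

**Lemma 4.1** *For $1\le j\le J$,*

$$\varepsilon_j^2\,E\rho_X(\Omega_j)\le E\min_{h\in\mathcal H}\Big\{2L_{\varepsilon_j}(h-f_\rho)+\frac{120\Delta(h)}n\Big\}.\tag{9}$$

*Proof* Condition on the observations used in Step 1, so that $\mathcal H$ is fixed, and write $\varepsilon=\varepsilon_j$. Since $\#\mathcal H_k\le n(2N)^k$, we have $\sum_he^{-\Delta(h)}\le2/e<1$.

For $h,h'\in\mathcal H$, put $D=h-h'$, $b=h'-f_\rho$, and $V(h,h')=L_{4\varepsilon}(D)$. A summand $U$ in (2) satisfies $|U|\le4$, $EU^2\le16V(h,h')$, and

$$EU=\int_{\{|D|>4\varepsilon\}}(D^2+2Db)\,d\rho_X.$$

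The integrand is at least $D^2/2$ where $|b|\le\varepsilon$, and at least $D^2/2-2b^2$ everywhere. Hence

$$EU\ge\tfrac12V(h,h')-2L_\varepsilon(h'-f_\rho).$$

By Bernstein's inequality, with probability at least $1-e^{-t}$ the average of the summands is at least

$$EU-\sqrt{\frac{32V(h,h')t}{n'}}-\frac{6t}{n'}\ge EU-\frac{V(h,h')}4-\frac{40t}{n'}.$$

Take $t=\Delta(h)+\Delta(h')+u$ with $u>0$, and apply a union bound. With probability at least $1-e^{-u}$, all pairs satisfy

$$\Gamma_j(h,h')\ge\tfrac14V(h,h')-R(h'),\qquad R(h'):=2L_\varepsilon(h'-f_\rho)+\frac{80\Delta(h')+40u}{n'}.\tag{10}$$

Since $\Gamma_j$ is antisymmetric, (10) gives $\max_h\Gamma_j(h',h)\le R(h')$. The choice of $h_j$ then gives $\Gamma_j(h_j,h')\le R(h')$. A second use of (10) yields $V(h_j,h')\le8R(h')$.

On $\Omega_j$, either $|h_j-h'|>4\varepsilon$ or $|h'-f_\rho|>\varepsilon$. Therefore, for every $h'$,

$$\varepsilon^2\rho_X(\Omega_j)\le\frac{V(h_j,h')}{16}+L_\varepsilon(h'-f_\rho)\le2L_\varepsilon(h'-f_\rho)+\frac{40\Delta(h')+20u}{n'}.$$

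Integrating this tail bound, and using $\Delta\ge1$ and $n'\ge n/2$, proves (9). □

**Lemma 4.2** *Let $M\in\{1,\dots,n\}$, $h\in\mathcal A_1(\mathcal D,M)$, $\varepsilon>0$, $t\ge1$, and $8M^2t/\varepsilon^2\le k\le m$. Then some $h'\in\mathcal H_k$ satisfies*

$$L_\varepsilon(h'-f_\rho)\le4L_{\varepsilon/2}(h-f_\rho)+4\varepsilon^2e^{-t}.\tag{11}$$

*Proof* The function $h/M$ is a convex combination of the $\pm g_j$. Draw $\varphi_1,\dots,\varphi_k$ independently with these weights, and put $u=\frac Mk\sum_l\varphi_l-h$. At each point $x$, Hoeffding's inequality gives $\operatorname{Prob}(|u(x)|>r)\le2e^{-kr^2/(2M^2)}$. Thus

$$EL_{\varepsilon/2}(u)\le\frac{\varepsilon^2}2e^{-t}+\int_{\varepsilon/2}^\infty4re^{-kr^2/(2M^2)}\,dr\le\varepsilon^2e^{-t}.$$

Fix a realization with $L_{\varepsilon/2}(u)\le\varepsilon^2e^{-t}$, and let $h'=T(h+u)$. Then $|h'-f_\rho|\le2\max\{|h-f_\rho|,|u|\}$, which implies (11). □

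*Proof of Theorem 1* Fix $x$. Let $j$ be the first index with $x\in\Omega_j$, or $j=J+1$ if there is none. Then $f_\rho(x)$ belongs to $B_0(x)\cap\dots\cap B_{j-1}(x)$, and hence so does $f_{\mathbf z}^{(m)}(x)$. The interval $B_{j-1}(x)$ has length at most $20\varepsilon_j$. Consequently, for every $p\ge1$,

$$|f_{\mathbf z}^{(m)}-f_\rho|^p\le20^p\Big(n^{-p}+\sum_{j=1}^J\varepsilon_j^p1_{\Omega_j}\Big).\tag{12}$$

Put

$$\varepsilon_*:=\Big(\frac{M^2\log n}n\Big)^{1/4},\qquad\bar\varepsilon:=\Big(\frac{18M^2\log n}m\Big)^{1/2}.\tag{13}$$

We estimate $\sum_j\varepsilon_j^pE\rho_X(\Omega_j)$ in three ranges.

*Case 1:* $\varepsilon_j<\varepsilon_*$. We use $\rho_X(\Omega_j)\le1$. Together with $n^{-p}$, these terms contribute at most $C\min\{1,\varepsilon_*\}^p\le C\psi_p(\varepsilon_*^4)$.

*Case 2:* $\varepsilon_*\le\varepsilon_j<\bar\varepsilon$. The candidate $f_{\mathbf z}$ in (9) gives

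$$E\rho_X(\Omega_j)\le C\varepsilon_j^{-2}\big(E\|f_{\mathbf z}-f_\rho\|_2^2+1/n\big).$$

Since $p>2$, summation gives the last term of (3). This range is empty if $m\ge18M\sqrt{n\log n}$.

*Case 3:* $\varepsilon_j\ge\max\{\varepsilon_*,\bar\varepsilon\}$. Put $t_j=1+4\log(\varepsilon_j/\varepsilon_*)\le2\log n$ and $k_j=\lceil8M^2t_j/\varepsilon_j^2\rceil$. Then $k_j\le9M^2t_j/\varepsilon_j^2\le m$. Lemmas 4.1 and 4.2 give

$$E\rho_X(\Omega_j)\le8\varepsilon_j^{-2}L_{\varepsilon_j/2}(h-f_\rho)+Ct_j(\varepsilon_*/\varepsilon_j)^4.\tag{14}$$

For every real $u$ we have $\sum_j\varepsilon_j^{p-2}u^21_{\{\varepsilon_j<2|u|\}}\le C|u|^p$. So the first term of (14) contributes at most $C\|h-f_\rho\|_p^p$.

The second term contributes $C\varepsilon_*^4\sum_jt_j\varepsilon_j^{p-4}$. This is at most $C\varepsilon_*^p$ if $p<4$, at most $C\varepsilon_*^4\log^2n$ if $p=4$, and at most $C\varepsilon_*^4\log n$ if $p>4$. Adding the three ranges proves (3). □

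*Proof of Theorem 2* Let $X=\{-1,1\}^n\cup\{0\}$, and let the atoms be the $n$ coordinate functions. Let $Q$ be uniform on the cube, and let $\rho_X=\mu Q+(1-\mu)\delta_0$ with $0<\mu\le1$. The labels take the values $\pm1$.

Put $s=\lceil8\sqrt{n\mu/\log n}\rceil$ and $q=\lfloor n/s\rfloor$, so that $q\ge4n^{1/3}$ for large $n$. Form $s$ disjoint blocks of $q$ coordinates. A word $w\in\{1,\dots,q\}^s$ selects one coordinate from each block. Let $f_w$ be $1/(2s)$ times the sum of the selected coordinates.

A Hamming ball of radius $s/2$ contains at most $2^sq^{s/2}$ words. Hence there are at least $(q/4)^{s/2}\ge n^{s/6}$ words at mutual distance greater than $s/2$. For two of them, Khintchine's inequality gives

$$\|f_w-f_{w'}\|_{L^1(Q)}\ge\frac1{\sqrt3}\|f_w-f_{w'}\|_{L^2(Q)}\ge\frac1{4\sqrt s}.$$

The Kullback–Leibler divergence of the sample law for $f_w$ from the sample law for the zero function is at most

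$$n\|f_w\|_2^2=\frac{n\mu}{4s}\le\frac{s\log n}{256}.$$

By Fano's inequality, every rule for identifying $w$ fails with probability at least $1/2$ for some $w$. Applying this to the word nearest to $\hat f$ gives

$$\max_wE\|\hat f-f_w\|_{L^1(Q)}\ge\frac1{16\sqrt s}\ge c\min\Big\{1,\Big(\frac{\log n}{n\mu}\Big)^{1/4}\Big\}.\tag{15}$$

Since $\|\cdot\|_p\ge\mu^{1/p}\|\cdot\|_{L^1(Q)}$, the choices $\mu=1$ and $\mu=\log n/n$ give (4). The choice $\mu=1/W$ gives (5). □

We turn to the reduction. Below, $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set, and "with high probability" means with probability $1-o(1)$.

*Proof of Theorem 3* Suppose that a learner in $\mathcal L_\kappa$ satisfies (6) or (7). Put $\beta=\kappa/(1-\kappa)\in[0,1)$. Fix $\delta>0$ with $8\delta\le\eta$ and $3\delta<1-\beta$, and also $\delta<\beta$ if $\beta>0$. We shall solve the planted submatrix problem with

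$$s=\lfloor v^{(1+\beta-\delta)/2}\rfloor,\qquad\lambda=v^{-(\beta+\delta)/2}\tag{16}$$

in time $v^{O(v^\beta)}$. Put $r=\lceil v^\beta\rceil$, $n=vr$, and $\Lambda=\log v$. Then

$$n^\kappa\asymp v^\beta,\qquad n^{1-\kappa}\asymp v,\qquad\lambda^2s^2\asymp v^{1-2\delta},\qquad\lambda^2s\asymp v^{(1-\beta-3\delta)/2}.\tag{17}$$

Split $\{1,\dots,v\}$ into fixed sets $I_1,I_2,I_3$ with $|I_1|=|I_2|=\lfloor v/3\rfloor$, and put $S_l=S\cap I_l$. With high probability $|S_l|\ge s/4$ for each $l$. We condition on such an $S$.

The algorithm tries every pair $(G,s_2)$ with $G\subset I_3$, $|G|=r$, and $1\le s_2\le s$. There are at most $v^{r+1}$ pairs. A trial is abandoned if a construction below is undefined or if the learner exceeds its time bound. In Steps 1–4 we analyze the trial in which $s_2=|S_2|$ and $G$ consists of the first $r$ elements of $S_3$. This trial exists because $r=o(s)$.

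*Step 1: An exactly linear Gaussian model.* Put

$$\nu=\lambda\sqrt r\asymp v^{-\delta/2},\qquad\zeta=\frac\nu{\sqrt v},\qquad\theta=\frac{\lambda s_2}{2\sqrt v}\le v^{-\delta}.\tag{18}$$

The variables $b_i=r^{-1/2}\sum_{l\in G}Y_{il}$, $i\in I_1\cup I_2$, have the laws $\mathcal N(\nu1_S(i),1)$. They are independent of each other and of the block $Y_{I_1\times I_2}$.

Throughout, $\xi_i$, $\xi_{il}$, and the entries of the matrix $\Xi$ are fresh standard normal variables. Let $w_i=\theta b_i+\sqrt{1-\theta^2}\,\xi_i$ for $i\in I_1$, and let $b=(b_j)_{j\in I_2}$. With high probability $|w|^2\le v$, and we then define

$$Z:=Y_{I_1\times I_2}+v^{-1/2}wb^\top+\big(\mathrm{Id}-v^{-1}ww^\top\big)^{1/2}\,\Xi.\tag{19}$$

Given $w$, the columns of $Z$ are independent Gaussian vectors. Column $j$ has mean $(\lambda1_{S_1}+\zeta w)1_S(j)$ and covariance

$$\mathrm{Id}+v^{-1}ww^\top+(\mathrm{Id}-v^{-1}ww^\top)=2\,\mathrm{Id}.$$

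Up to total variation $o(1)$, the pair $(w,Z)$ therefore has independent rows with

$$w_i\sim\mathcal N(\theta\nu1_S(i),1),\qquad Z_{ij}\mid w_i\sim\mathcal N\big((\lambda1_S(i)+\zeta w_i)1_S(j),2\big),\tag{20}$$

the entries of a row being conditionally independent. In Steps 1–3 we compute under this law.

The conditional log-density of $w_i$ given $Z$ is quadratic in $w_i$. Its leading coefficient is $-\frac12(1+s_2\zeta^2/2)$, and its linear coefficient is

$$\theta\nu1_S(i)+\frac\zeta2\sum_{j\in S_2}\big(Z_{ij}-\lambda1_S(i)\big).$$

By (18) we have $\theta\nu=\zeta\lambda s_2/2$, so the terms containing $1_S(i)$ cancel. Write $\bar Z_i=s_2^{-1}\sum_{j\in S_2}Z_{ij}$. Given $Z$, the $w_i$ are thus independent, with

$$w_i\mid Z\sim\mathcal N(A\bar Z_i,\varsigma^2),\qquad\varsigma^2=\frac1{1+s_2\zeta^2/2}\in[\tfrac12,1],\qquad A=\frac{\varsigma^2\zeta s_2}2\asymp\sqrt r\,v^{-\delta}.\tag{21}$$

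*Step 2: The learning problem.* Put $r'=\lceil r\Lambda^2\rceil$, $\alpha=A/\sqrt{r'}\asymp v^{-\delta}/\Lambda$, and $\varepsilon=\alpha\lambda/\Lambda$. Let $\rho_X$ be uniform on $X=I_1$, and define

$$g_j(i):=\frac{Z_{ij}}\Lambda\quad(j\in I_2),\qquad f:=\frac\alpha{s_2}\sum_{j\in S_2}g_j.$$

The algorithm knows the atoms and the numbers $\varsigma$ and $\varepsilon$, but it does not know $f$.

By (20), $\bar Z_i-\lambda1_S(i)$ is normal, with mean in $[0,\zeta]$ and variance $\zeta^2+2/s_2$. Both $\zeta^2/\lambda^2=r/v$ and $1/(\lambda^2s_2)$ are bounded by a negative power of $v$. Also, each $Z_{ij}$ is normal with bounded mean and variance. A union bound shows that, with high probability,

$$\max_{i,j}|g_j(i)|\le1,\qquad\max_i|f(i)-\varepsilon1_S(i)|\le\varepsilon/4.\tag{22}$$

Fix such a $Z$. Since $\alpha\le1$, we have $f\in\mathcal A_1(\mathcal D,1)$.

To produce labels, put

$$w_{il}:=\frac{w_i}{\sqrt{r'}}+\varsigma\Big(\xi_{il}-\frac1{r'}\sum_{l'=1}^{r'}\xi_{il'}\Big),\qquad1\le l\le r'.$$

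By (21), given $Z$ these variables are jointly normal, with means $\Lambda f(i)$, variances $\varsigma^2$, and zero covariances. Hence they are independent.

Draw $x_1,\dots,x_n$ uniformly from $X$. Each point occurs at most $4r$ times in expectation, so by the Chernoff bound, with high probability no point occurs more than $r'$ times. Label the $l$th occurrence of $i$ by a random sign with mean $T(w_{il}/\Lambda)$.

Since $|\Lambda f(i)|\le1$, the normal tail bound gives $|E[T(w_{il}/\Lambda)\mid Z]-f(i)|\le v^{-3}$ for large $v$. Moreover $n\le2v^2$. Therefore, given $Z$, our sample is within total variation $o(1)$ of an i.i.d. sample from a problem in $\mathcal P_n$ with $f_\rho=f$. This holds uniformly over all $Z$ satisfying (22). The problem has all the additional properties listed in the theorem.

*Step 3: The learner locates the planted rows.* Run the learner, and put $R=\{i\in I_1:\hat f(i)>\varepsilon/2\}$. By (22), $|\hat f-f|\ge\varepsilon/4$ on the symmetric difference $R\triangle S_1$.

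Let $\mu=\rho_X(S_1)$. We have $\varepsilon\asymp v^{-(\beta+3\delta)/2}\Lambda^{-2}$ and $\mu\asymp v^{(\beta-1-\delta)/2}$. By (17), for large $v$,

$$\varepsilon/4\ge n^{-\kappa/2}v^{-2\delta},\qquad\mu\ge n^{\kappa-1/2}v^{-\delta}.\tag{23}$$

We claim that, with high probability,

$$|R\cap S_1|\ge s/8,\qquad|R|\le2s+v^{1-3\delta}.\tag{24}$$

Suppose first that (6) holds. By (23), $(\varepsilon/4)\mu^{1/p}\ge n^{-(1+(p-2)\kappa)/(2p)}v^{-3\delta}$. Thus

$$E\Big(\frac{|R\triangle S_1|}{|S_1|}\Big)^{1/p}\le\frac{E\|\hat f-f\|_p}{(\varepsilon/4)\mu^{1/p}}\le v^{3\delta}n^{-\eta}\to0.$$

Suppose instead that (7) holds. Put $t=\min\{1,n^\omega\mu\}\ge\mu$. Let $Q$ spread mass $t$ uniformly on $S_1$ and mass $1-t$ uniformly on $X\setminus S_1$. Then $Q\le n^\omega\rho_X$, and (23) gives $t(\varepsilon/4)^2\ge n^{-\max\{\kappa,1/2-\omega\}}v^{-5\delta}$. Applying (7) first to $Q$ and then to $\rho_X$, we obtain

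$$E\frac{|S_1\setminus R|}{|S_1|}\le v^{5\delta}n^{-\eta}\to0,\qquad E|R\setminus S_1|\le v^{1+4\delta}n^{-\eta}\le v^{1-4\delta}.$$

In both cases, Markov's inequality gives (24) for an exact i.i.d. sample. The total variation bounds in Steps 1 and 2 transfer it to the actual algorithm.

*Step 4: Recovery of $S$.* The entries $Y_{il}$ with $i\in I_1$ and $l\in I_3\setminus G$ have not been used, so they are independent of $R$. For such $l$, given $R$, the sum $\sum_{i\in R}Y_{il}$ is normal with variance $|R|$. Under (24), its mean is at least $\lambda s/8$ if $l\in S$, and it is zero otherwise.

By (17) and (24), $\lambda^2s^2/|R|$ is at least a positive power of $v$. Thresholding at $\lambda s/16$ therefore identifies $S_3\setminus G$, and hence $S_3$, with high probability.

Similarly, with high probability, the indices $i\in I_1\cup I_2$ with $\sum_{l\in S_3}Y_{il}>\lambda s/8$ are exactly those in $S_1\cup S_2$. This last event involves only the true set $S_3$, so it needs no independence from the earlier steps. The correct trial thus returns $S$.

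*Step 5: Choice among the trials.* Among the returned sets $S'$ of size $s$, output one that maximizes the sum of $Y_{ij}$ over the pairs in $S'$.

If $|S\setminus S'|=k\ge1$, the score of $S$ minus the score of $S'$ has law $\mathcal N(\lambda q,2q)$, where $q=\binom s2-\binom{s-k}2\ge k(s-1)/2$. The probability that any set $S'\ne S$ of size $s$ scores at least as much as $S$ is therefore at most

$$\sum_{k\ge1}v^{2k}\exp\big(-\lambda^2k(s-1)/8\big)=o(1).$$

The problem (16) is thus solved in time $v^{r+O(1)}n^{O(n^\kappa)}=v^{O(v^\beta)}$. If $\kappa>0$, this contradicts Hypothesis PS with $\sigma=(1+\beta-\delta)/2$, $\tau=(\beta+\delta)/2$, and $b=\beta+\delta/2$.

*Step 6: The case $\kappa=0$.* Now $s=\lfloor v^{(1-\delta)/2}\rfloor$, $\lambda=v^{-\delta/2}$, and the algorithm runs in polynomial time. It remains to convert a planted clique instance into $Y$, which we do as in [13, 18].

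Let $\phi$ be the standard normal density, and put $\ell(z)=e^{\lambda z-\lambda^2/2}$. For large $v$, $\ell\le2$ on $[-\Lambda,\Lambda]$. Replace each edge by a draw from the density proportional to $\ell\phi$ on this interval. Replace each non-edge by a draw from the density proportional to $(2-\ell)\phi$ on the same interval.

Both normalizing constants are $1+O(v^{-3})$. Rejection sampling from $\phi$ produces each draw within $v$ attempts, except with exponentially small probability. An entry inside the clique is within total variation $O(v^{-3})$ of $\mathcal N(\lambda,1)$. Every other entry is an equal mixture of the two laws, and so is within $O(v^{-3})$ of $\mathcal N(0,1)$.

The whole matrix is therefore within total variation $o(1)$ of $Y$, and we recover the clique in polynomial time. This contradicts Hypothesis PC and proves Theorem 3. □

*Proof of Theorem 4* We use a high-moment argument of the kind found in [24]. Put $\delta=\eta/3$. Let $V,V'$ be independent uniformly random subspaces of $\mathbb F_2^d$ of dimension $k=\lfloor(1/2-\delta)d\rfloor$. The function $1_V$ is the average of the characters that are trivial on $V$. Hence $f_V:=n^{-\delta}1_V$ and $-f_V$ belong to $\mathcal A_1(\mathcal D,1)$.

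The space $V$ contains at most $2^{jk}$ linearly independent $j$-tuples, and each lies in $V'$ with probability at most $2^{-j(d-k)}$. Thus

$$\operatorname{Prob}\big(\dim(V\cap V')\ge j\big)\le2^{-2\delta dj}.$$

Choose an even integer $r\in[\delta d,2\delta d-1]$. Then $E|V\cap V'|^r\le2$. For every function $\phi$, regarded as a vector of length $2^d$, the Cauchy–Schwarz inequality gives

$$E\Big(\sum_{x\in V}\phi(x)\Big)^r=\big\langle\phi^{\otimes r},E1_V^{\otimes r}\big\rangle\le|\phi|^r\big(E|V\cap V'|^r\big)^{1/2}\le2|\phi|^r.$$

The answer zero is admissible for both $\pm f_V$ whenever $|\sum_{x\in V}\phi(x)|\le n^\delta|\phi|/2$. By Markov's inequality, this fails with probability at most $2(2n^{-\delta})^r\le n^{-2c\log n}$ for a suitable $c>0$.

Run the algorithm with all answers equal to zero. By a union bound, there is a $V$ for which all these answers are admissible for both $f_V$ and $-f_V$. For one of the two functions, the error is at least

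$$\|f_V\|_p=n^{-\delta}2^{(k-d)/p}\ge n^{-1/(2p)-3\delta}.\qquad□$$

## 5 Convergence rates and covariate shift

We now apply the theorems to two measures of error. The *optimal exponent* of a risk over $\mathcal L_\kappa$ is the supremum of the numbers $\gamma$ for which some learner in $\mathcal L_\kappa$ has risk $\mathcal O(n^{-\gamma})$. We begin with the $L^p$ risk.

**Corollary 5.1** *Let $1\le p<\infty$ and $0\le\kappa\le1/2$. Assume Hypothesis PC if $\kappa=0$, and Hypothesis PS if $0<\kappa<1/2$. The optimal exponent of $\sup_{\mathcal P_n}E\|\hat f-f_\rho\|_p$ over $\mathcal L_\kappa$ is*

$$\min\Big\{\frac{1+(p-2)\kappa}{2p},\ \frac14,\ \frac1p\Big\}.\tag{25}$$

*Unconditionally, the minimax exponent is $1/\max\{4,p\}$, and for $p<4$ the minimax risk is of exact order $(\log n/n)^{1/4}$.*

*Proof* For $p\le2$, (25) equals $1/4$, and the WRPGLA attains this exponent by (1).

For $p>2$, apply Theorem 1 with $h=f_\rho$, $M=1$, and $m=\lceil n^\kappa\rceil$. Together with (1), it gives

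$$E\|f_{\mathbf z}^{(m)}-f_\rho\|_p^p\le C(\log n)^C\big(n^{-\min\{p/4,1\}}+n^{-(1+(p-2)\kappa)/2}\big).$$

So the exponent (25) is attained. Theorems 2 and 3 show that it cannot be exceeded.

For the last assertion, compare (4) with (1) when $p\le2$, and with Theorem 1 for $m=\lceil18\sqrt{n\log n}\rceil$ when $p>2$. □

Next, suppose that the estimator is tested under an unknown distribution $Q$ different from $\rho_X$. This is known as covariate shift.

**Corollary 5.2** *Let $0\le\omega\le1$. Under the assumptions of Corollary 5.1, the optimal exponent of $\sup_{\mathcal P_n}\sup_{Q\le n^\omega\rho_X}E\|\hat f-f_\rho\|_{L^2(Q)}^2$ over $\mathcal L_\kappa$ is*

$$\min\Big\{\frac{1-\omega}2,\ \max\Big\{\kappa,\frac12-\omega\Big\}\Big\}.\tag{26}$$

*Proof* Put $W=n^\omega$. By (1), the WRPGLA has risk at most $CW\sqrt{\log n/n}$, which gives the exponent $1/2-\omega$.

Now consider WRPGLA$(m)$, and take $M=1$ in (13). For $\varepsilon_j\ge\max\{\varepsilon_*,\bar\varepsilon\}$, inequality (14) with $h=f_\rho$ gives

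$$EQ(\Omega_j)\le\min\Big\{1,\frac{CW\log^2n}{n\varepsilon_j^4}\Big\}.$$

Integrate (12) with $p=2$ against $Q$. The smaller scales contribute at most $C(\varepsilon_*^2+\bar\varepsilon^2)$, so

$$E\|f_{\mathbf z}^{(m)}-f_\rho\|_{L^2(Q)}^2\le C\Big(\frac1m+\sqrt{\frac Wn}\Big)\log n.$$

For $m=\lceil n^\kappa\rceil$, this gives the exponent $\min\{\kappa,(1-\omega)/2\}$. The better of the two learners attains (26). The converse follows from (5) and Theorem 3. □

*Remark 3* Under Hypothesis PC, no polynomial-time modification of greedy learning improves the exponent $1/(2p)$ of the WRPGLA for $p\ge2$. This includes algorithms designed for the geometry of $L^p$. For $p\ge4$, accuracy $\varepsilon$ can be reached with about $\varepsilon^{-p}$ samples, whereas the best polynomial-time exponent corresponds to $\varepsilon^{-2p}$ samples. Under Hypothesis PS, the minimax exponent for $p>2$ is first reached at $\kappa=\min\{1/2,1/(p-2)\}$.

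Corollary 5.2 contrasts with kernel regression. There, Ma et al. [25] showed that ridge regression, which runs in polynomial time, is nearly minimax under bounded covariate shift for kernels with regular eigenvalues. Over $\mathcal A_1(\mathcal D,1)$, a shift with density ratio $W\le\sqrt n$ multiplies the minimax risk by about $\sqrt W$, but multiplies the best polynomial-time risk by about $W$.

Two questions remain open. The first is to find the exact logarithmic factors in the minimax risk for $p\ge4$. The second is to determine the tradeoff on the interpolation spaces between $L^p$ and $\mathcal A_1(\mathcal D)$, for which Theorem 1 provides upper bounds.

## References

1. Guo, Q., Liu, X., Ye, P.: The learning performance of the weak rescaled pure greedy algorithms. J. Inequal. Appl. (2024)
2. Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation and learning by greedy algorithms. Ann. Stat. **36**(1), 64–94 (2008)
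3. Lin, S.B., Rong, Y.H., Sun, X.P., Xu, Z.B.: Learning capability of relaxed greedy algorithms. IEEE Trans. Neural Netw. Learn. Syst. **24**(10), 1598–1608 (2013)
4. Fang, J., Lin, S.B., Xu, Z.B.: Learning and approximation capabilities of orthogonal super greedy algorithm. Knowl.-Based Syst. **95**, 86–98 (2016)
5. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187 (1996)
6. Petrova, G.: Rescaled pure greedy algorithm for Hilbert and Banach spaces. Appl. Comput. Harmon. Anal. **41**, 852–866 (2016)
7. Juditsky, A., Nemirovski, A.: Functional aggregation for nonparametric regression. Ann. Stat. **28**(3), 681–712 (2000)
8. Tsybakov, A.B.: Optimal rates of aggregation. In: Proc. COLT (2003)
9. Raskutti, G., Wainwright, M.J., Yu, B.: Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inf. Theory **57**(10), 6976–6994 (2011)
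10. Goldenshluger, A.: A universal procedure for aggregating estimators. Ann. Stat. **37**(1), 542–568 (2009)
11. Zhang, Y., Wainwright, M.J., Jordan, M.I.: Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: Proc. COLT (2014)
12. Berthet, Q., Rigollet, P.: Complexity theoretic lower bounds for sparse principal component detection. In: Proc. COLT (2013)
13. Ma, Z., Wu, Y.: Computational barriers in minimax submatrix detection. Ann. Stat. **43**(3), 1089–1116 (2015)
14. Amortila, P., Cao, T., Krishnamurthy, A.: Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216 (2024)
15. Goldenshluger, A., Nemirovski, A.: On spatially adaptive estimation of nonparametric regression. Math. Methods Stat. **6**(2), 135–170 (1997)
16. Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Stat. **26**(5), 1651–1686 (1998)
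17. Bresler, G., Park, S.M., Persu, M.: Sparse PCA from sparse linear regression. In: Proc. NeurIPS (2018)
18. Brennan, M., Bresler, G., Huleihel, W.: Reducibility and computational lower bounds for problems with planted sparse structure. In: Proc. COLT (2018)
19. Ding, Y., Kunisky, D., Wein, A.S., Bandeira, A.S.: Subexponential-time algorithms for sparse PCA. Found. Comput. Math. **24** (2024)
20. Kunisky, D., Mao, S.: Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780 (2026)
21. Sohn, Y., Wein, A.S.: Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407 (2025)
22. Li, Z.: Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410 (2026)
23. Kearns, M.: Efficient noise-tolerant learning from statistical queries. J. ACM **45**(6), 983–1006 (1998)
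24. Brennan, M., Bresler, G., Hopkins, S.B., Li, J., Schramm, T.: Statistical query algorithms and low-degree tests are almost equivalent. In: Proc. COLT (2021)
25. Ma, C., Pathak, R., Wainwright, M.J.: Optimally tackling covariate shift in RKHS-based nonparametric regression. Ann. Stat. **51**(2), 738–761 (2023)
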